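# Truncating Before or After Averaging in Sparse Online Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SeqSEW of Gerchinovitz (2013) truncates every linear forecast and then averages. Against $s$-sparse vectors of $\ell^1$-norm at most $U$, its regret is of order $s$, up to factors logarithmic in $U$, the dimension $d$ and the horizon $T$. In low dimension the two operations can be exchanged at no cost. We ask whether this remains true under sparsity and, more generally, how many linear forms of the input a deterministic forecaster must evaluate. For $U\ge\sqrt s$, we prove that the minimax regret of forecasters that truncate a single linear forecast is $\min\{T,U\sqrt s,d\}$ up to logarithmic factors. The lower bound holds on noiseless sequences. It extends, with $d/m$ in place of $d$, to arbitrary functions of $m$ adaptively chosen linear forms. Conversely, we construct a version of SeqSEW that uses only $m$ linear forms and needs no bound on the observations. Its sparsity regret bound is inflated by $d/m$, which is optimal up to logarithmic factors.

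## 1. Introduction

In online linear regression, a forecaster predicts observations $y_t\in[-1,1]$ from inputs $x_t\in[-1,1]^d$. It satisfies a *sparsity regret bound* if, on every sequence and for every $u\in\mathbb R^d$,

$$\sum_{t=1}^T(y_t-\hat y_t)^2\le\sum_{t=1}^T(y_t-u\cdot x_t)^2+(\|u\|_0+1)\,g(\|u\|_1),\tag{1}$$

where $g$ is logarithmic in its argument, in $d$ and in $T$. Gerchinovitz (2013) introduced such bounds and obtained them with the algorithm SeqSEW, which predicts

$$\hat y_t=\int[u\cdot x_t]_1\,p_t(du).$$

Here $p_t$ is an exponentially weighted posterior and $[\cdot]_1$ denotes truncation to $[-1,1]$. Truncation is what makes the bound valid on all of $\mathbb R^d$. Because it occurs inside the integral, the prediction is a nonlinear function of a continuum of linear forecasts.

### 1.1 How Many Linear Forecasts Are Needed?

It would be simpler to average first and predict $[w_t\cdot x_t]_1$, with a single vector $w_t$ computed from the past. Without sparsity this works. Vovk (2001, Theorem 4) proved a regret bound of order $d\ln T$ for a mixture of truncated forecasts, and Zhdanov and Vovk (2009) proved exactly the same bound for truncated ridge regression. Does the order of the two operations matter under sparsity? If it does, how many linear forecasts have to be combined?

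We say that a forecaster has *rank $m$* if its prediction is an arbitrary function of $m$ linear forms of $x_t$, all chosen from the past. Any variant of SeqSEW that averages before truncating has rank one, whatever its prior and temperature. A deterministic approximation of SeqSEW by $m$ particles has rank $m$. So does a neural network with $m$ units in its first layer, even if it is retrained at every round.

The table gives the minimax regret against $s$-sparse vectors of $\ell^1$-norm at most $U$, for $U\ge\sqrt s$ and up to logarithmic factors. The first row is known and the others are proved here.

| Forecaster | Minimax regret |
|---|---|
| Unrestricted (SeqSEW) | $\min\{T,s\}$ |
| One truncated linear forecast | $\min\{T,U\sqrt s,d\}$ |
| Rank $m$, when $d\ge mT$ | $\min\{T,U\sqrt s\}$ |
| Rank $m$, when $s=1$ | $\min\{T,U,d/m\}$ |

Exchanging truncation and averaging thus turns a logarithmic dependence on $U$ into a linear one. In high dimension, a moderate number of further linear forecasts does not help. We also show that, for $d/m\le T$, the best function $g$ attainable in (1) with rank $m$ is $d/m$ up to logarithmic factors. A nontrivial sparsity regret bound therefore requires rank nearly $d$.

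### 1.2 Related Works in the Stochastic Setting

The sparsity prior is due to Dalalyan and Tsybakov (2008). The risk bounds of Dalalyan and Tsybakov (2012) for untruncated aggregates grow quadratically with the radius of the comparison ball. Shamir (2015) showed that linear predictors cannot avoid such a dependence, and Vaškevičius and Zhivotovskiy (2023) compared them with nonlinear predictors. Without sparsity, one final truncation removes the dependence on the radius (Mourtada et al., 2021). These works separate linear from nonlinear prediction. We measure how much nonlinearity is needed once truncation is allowed.

### 1.3 Previous Works in the Framework of Individual Sequences

To our knowledge, the best bounds available for rank-one forecasters were the following:

- $d\ln(UT)$, for truncated ridge regression;
- $U\sqrt{T\ln d}$, for exponentiated gradient (Kivinen and Warmuth, 1997; Gerchinovitz and Yu, 2014);
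- $U^2s\ln(dUT)$, for untruncated exponential weights on a net of sparse vectors.

Theorem 1 replaces $U^2s$ with its square root, and Theorem 7 shows that this is optimal.

The effect of the form of the predictor on the regret has been studied for the logistic loss (Hazan et al., 2014; Foster et al., 2018) and for classification (Angluin, 1990; Hanneke et al., 2021). In regression with limited attributes (Foster et al., 2016; Cao et al., 2026), the forecaster reads a few coordinates and never sees the whole input. Our forecasters may use dense linear forms and see the whole input after predicting.

As in Gerchinovitz (2013), all forecasters here are deterministic, and this matters. Saad and Blanchard (2023) average two experts drawn at random from exponential weights. On a net of truncated sparse forecasts, their method has rank two and expected regret $O(s\ln(dUT))$ against any sequence fixed in advance. Our lower bound does apply to randomized forecasters if the environment sees their prediction rule before choosing the input.

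### 1.4 Origin of the Techniques

The rank-one algorithm uses Maurey's sampling argument, which Gerchinovitz and Yu (2014) used to discretize $\ell^1$-balls. We use it at all scales, to define a regularizer. The square-root rate has a Euclidean analogue in nested convex body chasing (Bubeck et al., 2020).

The rank-$m$ algorithm combines SeqSEW with almost Euclidean sections of $L^1$ (Kashin, 1977; Garnaev and Gluskin, 1984). Its decoding step follows the null space argument of Cohen et al. (2009). To handle arbitrary posteriors, we use a scatter matrix of the type introduced by Maronna (1976) and remove outliers repeatedly, in the spirit of Dunagan and Vempala (2004).

### 1.5 Outline of the Paper

Section 2 defines the setting. Sections 3 and 4 contain the algorithms of rank one and rank $m$. Section 5 contains the lower bound and the minimax rates. The appendices prove a geometric lemma and state the known results that we use.

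## 2. Setting and Notations

The vector $x_t$ collects the $d$ base forecasts at time $t$. The horizon $T$ is known.

> **Figure 1: Online linear regression with rank $m$.** At each round $t=1,\dots,T$:
>
> 1. Based on $(x_r,y_r)_{r<t}$, the forecaster chooses a matrix $A_t\in\mathbb R^{m\times d}$ and a function $\psi_t:\mathbb R^m\to\mathbb R$.
> 2. The environment chooses $x_t\in[-1,1]^d$, and the prediction is $\hat y_t=\psi_t(A_tx_t)$.
> 3. The environment reveals $x_t$ and $y_t$, and the forecaster incurs the loss $(y_t-\hat y_t)^2$.

We assume $|y_t|\le1$, except in Theorem 4. For $1\le s\le d$, set

$$\mathcal L_t(u)=\sum_{r\le t}(y_r-u\cdot x_r)^2,\qquad \mathcal U(s,U)=\{u:\|u\|_0\le s,\ \|u\|_1\le U\}.$$

The regret on a set $\mathcal U$ is $\sum_t(y_t-\hat y_t)^2-\inf_{u\in\mathcal U}\mathcal L_T(u)$. We write $\mathcal R_m$ for the minimax regret of rank-$m$ forecasters on $\mathcal U(s,U)$.

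### 2.1 Some Notations

We write $[z]_b=\max\{-b,\min\{z,b\}\}$ and $\Lambda=\ln(80dUT)$. The Shannon entropy is $H$, the Kullback-Leibler divergence is $\mathcal K$, and $\mathbb E_p$ is the expectation over $u\sim p$. The letter $C$ denotes absolute constants.

Two elementary facts are used in both upper bounds. Let $y\in[-1,1]$, let $Z$ be a bounded random variable, and let $a=[\mathbb EZ]_1$. Since $(y-a)(a-\mathbb EZ)\ge0$,

$$\mathbb E(y-Z)^2\ge(y-a)^2+\mathbb E(Z-a)^2.\tag{2}$$

Moreover, $z\mapsto(y-[z]_1)^2$ is $4$-Lipschitz.

## 3. Truncation After Averaging

Averaging first is sensitive to the following event. A set of vectors of weight $\delta$ makes forecasts of size $1/\delta$, which shifts the average by a constant. Eliminating these vectors gains only $\delta$ in entropy, so the entropy needs a weight $1/\delta$ in the regularizer.

However, forecasts of size $1/\delta$ can be detected from a random sample of about $U^2\delta^2$ coordinates of $u$, and such a sample has little entropy. We therefore put large weights only on the entropies of small samples.

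For $\|u\|_1\le U$, let $\nu_u$ be the law on $\{0,\pm Ue_1,\dots,\pm Ue_d\}$ that gives mass $|u_j|/U$ to $\operatorname{sign}(u_j)Ue_j$ and the remaining mass to $0$. Its mean is $u$.

> **Figure 2: The rank-one algorithm.**
>
> **Parameters:** $U\ge1$, a finite set $\mathcal N\subset\{\|u\|_1\le U\}$, and $L\ge120$.
>
> **Initialization:** for each integer $i\ge0$ such that $L_i=2^iL<2U$, set $k_i=\lceil18U^2\ln(80UT)/L_i^2\rceil$. For a distribution $p$ on $\mathcal N$, define
> $$p^{(i)}=\sum_{u\in\mathcal N}p(u)\,\nu_u^{\otimes k_i},\qquad \mathcal H(p)=8L\,H(p)+8\sum_iL_i\,H(p^{(i)}).$$
>
> **At each round $t$:** let $p_t$ minimize $\mathbb E_p\mathcal L_{t-1}(u)-\mathcal H(p)$. Set $w_t=\mathbb E_{p_t}u$ and predict $\hat y_t=[w_t\cdot x_t]_1$.

**Theorem 1.** *Let $U\ge\sqrt s$. For a suitable choice of $\mathcal N$ and $L$, the algorithm of Figure 2 has regret at most $1000\,U\sqrt s\,\Lambda^{3/2}$ on $\mathcal U(s,U)$.*

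The theorem follows from a bound valid for any finite comparison set.

**Proposition 2.** *The regret of the algorithm of Figure 2 on $\mathcal N$ is at most*

$$8L\ln|\mathcal N|+\frac{304\,U^2\ln(80UT)\ln(2d+1)}{L}+1.$$

The main step is a one-round inequality for the Bregman divergence of $-\mathcal H$, which is

$$D(q,p)=8L\,\mathcal K(q,p)+8\sum_iL_i\,\mathcal K(q^{(i)},p^{(i)}).$$

**Lemma 3.** *For all distributions $p,q$ on $\mathcal N$, all $x\in[-1,1]^d$ and all $y\in[-1,1]$,*

$$\bigl(y-[\mathbb E_p\,u\cdot x]_1\bigr)^2\le\mathbb E_q(y-u\cdot x)^2+D(q,p)+1/T.$$

**Proof (of Lemma 3).** Set $z=u\cdot x$, $a=[\mathbb E_qz]_1$, $\zeta=z-a$ and $Q=\mathbb E_q\zeta^2$. By (2) and the Lipschitz property, it suffices to prove

$$|\mathbb E_p\zeta-\mathbb E_q\zeta|\le\tfrac14\bigl(Q+D(q,p)+1/T\bigr).\tag{3}$$

Let $\varphi$ be a function with $|\varphi|\le1/2$. Apply the duality formula (B1) to $-\ln(1-\varphi)$. The inequalities $\ln(1-v)\le-v$ and $-\ln(1-v)\le v+v^2$, valid for $|v|\le1/2$, give

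$$\mathbb E_p\varphi\le\mathbb E_q(\varphi+\varphi^2)+\mathcal K(q,p).\tag{4}$$

This holds for any two distributions on a finite set.

*First step: small values.* Taking $\varphi=\pm[\zeta]_L/(2L)$ in (4) yields

$$|\mathbb E_p[\zeta]_L-\mathbb E_q[\zeta]_L|\le\frac Q{2L}+2L\,\mathcal K(q,p).$$

*Second step: large values.* Since $|\zeta|\le2U$, we have $|\zeta-[\zeta]_L|\le\sum_iL_i\mathbf 1\{|\zeta|>L_i\}$.

Fix $i$. Given $u$, draw $(v_1,\dots,v_{k_i})\sim\nu_u^{\otimes k_i}$ and set $\tilde z=k_i^{-1}\sum_lv_l\cdot x$. By Hoeffding's inequality, the event $|\tilde z-z|\ge L_i/3$ has probability at most $\beta=1/(40UT)$.

Let $S_i$ be the set of samples for which $|\tilde z-a|>2L_i/3$. Then

$$p(|\zeta|>L_i)\le p^{(i)}(S_i)+\beta,\qquad q^{(i)}(S_i)\le q(|\zeta|>L_i/3)+\beta\le\frac{9Q}{L_i^2}+\beta.$$

Inequality (4) with $\varphi=\frac12\mathbf 1_{S_i}$ gives $p^{(i)}(S_i)\le\frac32q^{(i)}(S_i)+2\mathcal K(q^{(i)},p^{(i)})$. Adding $q(|\zeta|>L_i)\le Q/L_i^2$, we obtain

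$$p(|\zeta|>L_i)+q(|\zeta|>L_i)\le\frac{14.5\,Q}{L_i^2}+2\mathcal K(q^{(i)},p^{(i)})+2.5\,\beta.$$

*Third step: summation.* We have $\sum_i1/L_i\le2/L$ and $\sum_iL_i\le4U$. Hence

$$|\mathbb E_p\zeta-\mathbb E_q\zeta|\le\frac{29.5\,Q}L+\frac{D(q,p)}4+10U\beta.$$

This implies (3) because $L\ge120$. ∎

**Proof (of Proposition 2).** Let $\Psi_t=\min_p\{\mathbb E_p\mathcal L_t(u)-\mathcal H(p)\}$. All the entropies are concave in $p$, and $H(p)$ has infinite slope at the boundary of the simplex. So $p_t$ has full support, and first-order optimality gives, for every $q$,

$$\mathbb E_q\mathcal L_{t-1}(u)-\mathcal H(q)=\Psi_{t-1}+D(q,p_t).$$

By Lemma 3, it follows that

$$\Psi_t-\Psi_{t-1}=\min_q\bigl\{\mathbb E_q(y_t-u\cdot x_t)^2+D(q,p_t)\bigr\}\ge(y_t-\hat y_t)^2-1/T.$$

Now $\Psi_0=-\max\mathcal H$. Since $\mathcal H\ge0$, we also have $\Psi_T\le\min_{\mathcal N}\mathcal L_T$. The regret is therefore at most $\max\mathcal H+1$.

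Finally, $H(p)\le\ln|\mathcal N|$ and $H(p^{(i)})\le k_i\ln(2d+1)$. As $L_i<2U$ and $\ln80>4$, we have $k_i\le19U^2\ln(80UT)/L_i^2$. Summing over $i$ gives the claim. ∎

**Proof (of Theorem 1).** Let $\mathcal N$ consist of the vectors of $\mathcal U(s,U)$ whose coordinates are multiples of $1/(4sUT)$. Rounding a vector of $\mathcal U(s,U)$ towards zero changes each loss by at most $1/T$. Moreover $|\mathcal N|\le(9dsU^2T)^s$, so $\ln|\mathcal N|\le2s\Lambda$.

By Proposition 2, the regret on $\mathcal U(s,U)$ is at most

$$16Ls\Lambda+304\,U^2\Lambda^2/L+2.$$

Take $L=60U\sqrt{\Lambda/s}$, which is at least $120$. ∎

For $1\le U\le\sqrt s$, the choice $L=120$ gives regret $O(s\Lambda^2)$. This is the bound of SeqSEW up to a logarithm, which is why we focus on $U\ge\sqrt s$.

## 4. A Version of SeqSEW with Rank $m$

We now keep the prior of SeqSEW,

$$\pi_\tau(du)=\prod_{j=1}^d\frac{3\,du_j}{2\tau(1+|u_j|/\tau)^4},\qquad\tau=\frac1{\sqrt{dT}},$$

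and its data-driven truncation. We make two changes. The truncation level is multiplied by a factor $L$ close to $\sqrt{d/m}$. The input is replaced with the vector that has the same $m$ measurements and on which the posterior disagrees least.

Let $J=\lceil\log_4(24T)\rceil$ and assume $2J\le m\le d$. With $c_0\in(0,1)$ the absolute constant of Lemma 10, set

$$n=\lfloor m/J\rfloor-1,\qquad\kappa=\frac dn,\qquad\theta=\frac{c_0}{\sqrt{\kappa\ln(e\kappa)}},\qquad K=\frac6\theta,\qquad L=100K.$$

For a distribution $p$ on $\mathbb R^d$, define

$$a_p(x)=\bigl[\mathbb E_p[u\cdot x]_L\bigr]_1,\qquad Q_p(x)=\mathbb E_p\bigl([u\cdot x]_L-a_p(x)\bigr)^2.$$

Let $A_p$ be an $m\times d$ matrix whose kernel is the subspace of Lemma 6 below, taken with $\varepsilon=L4^{-J}/(4\sqrt d)$. For $\xi\in A_p[-1,1]^d$, choose a minimizer $x'$ of $Q_p$ on $\{x'\in[-1,1]^d:A_px'=\xi\}$, and set $\psi_p(\xi)=a_p(x')$. A minimizer exists by continuity and compactness.

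> **Figure 3: The rank-$m$ algorithm.** Set $B_1=0$, $B_t=\max_{r<t}|y_r|$ and $\ell_t(u)=(y_t-[u\cdot x_t]_{LB_t})^2$.
>
> **At each round $t$:** if $B_t=0$, predict $0$. Otherwise:
>
> 1. Set $\eta_t=1/(8L^2B_t^2)$ and $p_t(du)\propto\exp\bigl(-\eta_t\sum_{r<t}\ell_r(u)\bigr)\pi_\tau(du)$.
> 2. Let $p$ be the law of $u/B_t$ under $p_t$, and predict $\hat y_t=B_t\,\psi_p(A_px_t)$.

**Theorem 4.** *The algorithm of Figure 3 has rank $m$. For all $x_t\in[-1,1]^d$ and $y_t\in\mathbb R$, with $B=\max_t|y_t|$, it satisfies*

$$\sum_{t=1}^T(y_t-\hat y_t)^2\le\inf_{u\in\mathbb R^d}\left\{\mathcal L_T(u)+32L^2B^2\|u\|_0\ln\left(1+\frac{\sqrt{dT}\,\|u\|_1}{\|u\|_0}\right)\right\}+(2L+2)B^2+1,$$

*where the sparsity term is zero at $u=0$, and $L^2\le C\,\frac{dJ}m\ln\frac{edJ}m$.*

The proof rests on the next inequality, which takes the place of exp-concavity.

**Lemma 5.** *Let $p$ have a finite second moment and let $\eta=1/(8L^2)$. For all $x\in[-1,1]^d$ and $y\in[-1,1]$,*

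$$\bigl(y-\psi_p(A_px)\bigr)^2\le-\frac1\eta\ln\mathbb E_p\,e^{-\eta(y-[u\cdot x]_L)^2}+\frac LT.$$

The observation is arbitrary, so an error in the prediction is paid for at first order. The truncated mean must therefore be recovered to within the posterior variance, and an error of one standard deviation would be too large. The following null space property gives this accuracy. It is proved in Appendix A.

**Lemma 6.** *Let $p$ have a finite second moment and let $\varepsilon>0$. There is a subspace $E\subset\mathbb R^d$ of codimension at most $J(n+1)\le m$ such that, for all $w\in E$ and $b>0$,*

$$\bigl|\mathbb E_p[u\cdot w]_b\bigr|\le\frac Kb\,\mathbb E_p[u\cdot w]_b^2+4^{-J}b+2\varepsilon\|w\|_2.$$

**Proof (of Lemma 5).** Let $x'$ be the minimizer associated with $A_px$. Write

$$z=u\cdot x,\quad z'=u\cdot x',\quad a=a_p(x),\quad Q=Q_p(x),\quad\Delta=|a_p(x')-a|.$$

Then $Q_p(x')\le Q$, $\Delta\le2$ and $x-x'\in E$. Note also that $L\ge600$.

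*First step: decoding error.* Let $S=\{|z|>L\}\cup\{|z'|>L\}$. By Markov's inequality,

$$p(S)\le\frac{2Q}{(L-1)^2}\le\frac{3Q}{L^2}.$$

The variables $[z-z']_{2L}$ and $[z]_L-[z']_L$ coincide outside $S$. On $S$ they lie in $[-2L,2L]$ and do not have opposite signs, so they differ by at most $2L$. Therefore

$$\Delta\le\bigl|\mathbb E_p[z-z']_{2L}\bigr|+\frac{6Q}L,$$

$$\mathbb E_p[z-z']_{2L}^2\le3(2Q+\Delta^2)+4L^2p(S)\le18Q+6\Delta.$$

Apply Lemma 6 with $w=x-x'$ and $b=2L$. Since $\|w\|_2\le2\sqrt d$, we get

$$\Delta\le\frac{18Q+6\Delta}{200}+\frac Q{100}+3L4^{-J}.$$

Hence $\Delta\le Q/8+6L4^{-J}$. By the Lipschitz property and $4^J\ge24T$,

$$\bigl(y-\psi_p(A_px)\bigr)^2\le(y-a)^2+Q/2+L/T.\tag{5}$$

*Second step: the variance covers this error.* Let $h=(y-[z]_L)^2-(y-a)^2$. By (2), $\mathbb E_ph\ge Q$. Also $|h|\le(L+3)\,|[z]_L-a|$, so $|\eta h|\le1$ and $\eta\,\mathbb E_ph^2\le Q/2$.

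Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, we obtain

$$-\frac1\eta\ln\mathbb E_pe^{-\eta h}\ge\mathbb E_ph-\eta\,\mathbb E_ph^2\ge Q/2.$$

Together with (5), this proves the lemma. ∎

**Proof (of Theorem 4).** The treatment of the unknown range follows Gerchinovitz (2013, Section 3.2). We may assume $B>0$. Each $p_t$ has a bounded density with respect to $\pi_\tau$, and hence a finite second moment.

Fix $t$ with $B_t>0$. Let $\tilde y=[y_t]_{B_t}$ and $Z=[u\cdot x_t]_{LB_t}$. Replacing $\tilde y$ with $y_t$ changes $(\tilde y-\hat y_t)^2-(\tilde y-Z)^2$ by

$$2(y_t-\tilde y)(Z-\hat y_t)\le2(B_{t+1}-B_t)(L+1)B_t\le(L+1)(B_{t+1}^2-B_t^2).$$

Lemma 5, applied to $\tilde y/B_t$, therefore yields

$$(y_t-\hat y_t)^2\le-\frac1{\eta_t}\ln\mathbb E_{p_t}e^{-\eta_t\ell_t}+\frac{LB^2}T+(L+1)(B_{t+1}^2-B_t^2).$$

Let $\Phi_t(\eta)=-\eta^{-1}\ln\int e^{-\eta\sum_{r\le t}\ell_r}d\pi_\tau$, which is nonincreasing in $\eta$ by Jensen's inequality. Since $\eta_{t+1}\le\eta_t$, the first term on the right satisfies

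$$-\frac1{\eta_t}\ln\mathbb E_{p_t}e^{-\eta_t\ell_t}=\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\le\Phi_t(\eta_{t+1})-\Phi_{t-1}(\eta_t).$$

In the initial rounds where $B_t=0$, the function $\ell_t$ is constant and equal to the forecaster's loss. Summing over all rounds and using (B1), we get, for every distribution $\rho$,

$$\sum_t(y_t-\hat y_t)^2\le\mathbb E_\rho\sum_t\ell_t(u)+8L^2B^2\,\mathcal K(\rho,\pi_\tau)+(2L+1)B^2.$$

Truncation can increase the loss only if $y_t$ and $u\cdot x_t$ both lie beyond the same endpoint of $[-LB_t,LB_t]$. In that case $\ell_t(u)\le(B_{t+1}-B_t)^2$. Thus $\sum_t\ell_t(u)\le\mathcal L_T(u)+B^2$.

Taking for $\rho$ a translate of $\pi_\tau$ and applying (B2) gives the regret bound. The bound on $L^2$ follows from $n\ge m/(3J)$. ∎

## 5. A Lower Bound and the Minimax Rates

**Theorem 7.** *Let $1\le s\le d$, $1\le m\le d$ and $U\ge\sqrt s$. For every forecaster of rank $m$, there are a vector $u\in\mathcal U(s,U)$ and inputs $x_t\in[-1,1]^d$ such that $y_t=u\cdot x_t\in\{-1,0,1\}$ for all $t$ and*

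$$\sum_{t=1}^T(y_t-\hat y_t)^2\ge\frac1{100}\min\Bigl\{T,\;U\sqrt s,\;s+\frac dm\Bigr\}.$$

**Corollary 8.** *Under the same conditions,*

$$\frac1{100}\min\Bigl\{T,U\sqrt s,s+\frac dm\Bigr\}\le\mathcal R_m\le C\Lambda^3\min\Bigl\{T,U\sqrt s,d,\frac{sd}m\Bigr\}.$$

*For $m=1$, a forecaster of the form $[w_t\cdot x_t]_1$ has regret at most $C\Lambda^{3/2}\min\{T,U\sqrt s,d\}$.*

**Corollary 9.** *If a forecaster of rank $m$ satisfies (1) with $g$ nondecreasing, then $g(T)\ge\frac1{200}\min\{T,d/m\}$. Conversely, for $2J\le m\le d$, some forecaster of rank $m$ satisfies (1) with*

$$g(U)=C\,\frac{dJ}m\ln\Bigl(\frac{edJ}m\Bigr)\ln\bigl(e+\sqrt{dT}\,U\bigr).$$

To prove Theorem 7, the environment maintains many sparse vectors with disjoint supports, all consistent with the past. At each round it finds an input in the kernel of $A_t$ on which they all predict $1$. Only a few of them need to be adjusted or abandoned.

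**Proof (of Theorem 7).** The forecaster is deterministic, so we may construct the sequence round by round. We give two constructions, and complete each with rounds where $x_t=0$ and $y_t=0$.

*First step: the term $s$.* Let $k\in(s/2,s]$ be a power of two. Let $h_1,\dots,h_k$ be the rows of a Hadamard matrix of order $k$, padded with zeros. For $t\le\min\{T,k\}$, take $x_t=h_t$ and choose $y_t=\pm1$ with $y_t\hat y_t\le0$.

The vector $u=k^{-1}\sum_ty_th_t$ fits all observations. It satisfies $\|u\|_2\le1$, so $\|u\|_1\le\sqrt s\le U$. The forecaster's loss is at least $\min\{T,k\}$.

This proves the theorem when $U<2\sqrt s$. From now on, assume that $a=U/(2\sqrt s)\ge1$.

*Second step: the candidates.* Form $M=\lfloor d/s\rfloor$ disjoint blocks of $s$ coordinates. Each block has one *anchor* coordinate and $s-1$ *free* coordinates. Let $r=\lceil s/4\rceil$, so that $s-1\ge4(r-1)$.

We maintain a set $I$ of live blocks. Each $i\in I$ has a subspace $F_i\subset\mathbb R^{s-1}$ of dimension $n_i\le r-1$ and a vector $v_i\in F_i$. Its candidate $u_i$ equals $U/2$ on the anchor, $v_i$ on the free coordinates, and zero outside the block. We preserve three properties:

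1. The free part of block $i$ in every past input belongs to $F_i$.
2. The candidate $u_i$ fits all past observations.
3. $\|v_i\|_2^2\le n_ia^2/r$.

The third property gives $\|v_i\|_1\le a\sqrt s=U/2$, so $u_i\in\mathcal U(s,U)$. Initially all blocks are live and $F_i=\{0\}$.

*Third step: an input in the kernel.* Suppose that $I\neq\emptyset$ and that the forecaster chooses $(A,\psi)$. Let $c_i$ be the column of $A$ at the anchor of block $i$. Let $A^{(i)}$ be the submatrix formed by the free columns of that block.

The polytope

$$\Bigl\{\gamma\in[0,a]^I:\ \sum_i(1-\gamma_i)c_i=0,\ \sum_i\gamma_i=|I|\Bigr\}$$

contains the all-ones vector. Take a vertex $\gamma$. At most $m+1$ of its coordinates lie in $(0,a)$, and at most $M/a$ are equal to $a$. Its support $S$ therefore satisfies $|S|\le m+1+M/a$.

Next, take a vertex $\xi$ of the polytope

$$\Bigl\{(\xi_i)_{i\in S}:\ \xi_i\in[-1,1]^{s-1}\cap F_i^\perp,\ \sum_{i\in S}A^{(i)}\xi_i=0\Bigr\},$$

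which contains $0$. Let $j_i$ be the number of coordinates of $\xi_i$ in $(-1,1)$. Consider the perturbations that are supported on these coordinates and orthogonal to $F_i$ in each block. They form a space of dimension at least $\sum_i(j_i-n_i)_+$. As $\xi$ is a vertex, $A$ is injective on this space. Hence

$$\sum_{i\in S}(j_i-n_i)_+\le m.\tag{6}$$

Define $x$ to be $2(1-\gamma_i)/U$ on the anchor of each $i\in I$, $\xi_i$ on the free coordinates of each $i\in S$, and zero elsewhere. Then $Ax=0$. Also $x\in[-1,1]^d$, because $|1-\gamma_i|\le a\le U/2$.

Choose $y_t=\pm1$ with $y_t\psi(0)\le0$, and play $x_t=y_tx$. The prediction is $\psi(0)$, so the loss is at least $1$.

*Fourth step: updating the candidates.* If $i\in I\setminus S$, then $u_i\cdot x=1$ and nothing changes.

Discard each $i\in S$ for which $n_i=r-1$ or $j_i-n_i\ge r$. For any remaining $i\in S$, we have $r\ge2$ and $j_i\le2(r-1)$. Therefore

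$$\|\xi_i\|_2^2\ge s-1-2(r-1)\ge2(r-1)\ge r.$$

Replace $v_i$ with $v_i+\gamma_i\xi_i/\|\xi_i\|_2^2$, and $F_i$ with $F_i\oplus\mathbb R\xi_i$. Since $\xi_i$ is orthogonal to the old $F_i$, the past forecasts of $u_i$ are unchanged, and now $u_i\cdot x=1-\gamma_i+\gamma_i=1$. The quantity $\|v_i\|_2^2$ increases by at most $a^2/r$. All three properties are preserved.

*Fifth step: counting the rounds.* The sum $\sum_{i\in I}(r-n_i)$ starts at $Mr\ge d/8$. By (6), at most $m/r$ blocks satisfy $j_i-n_i\ge r$, and each of them lowers the sum by at most $r$. Every other block of $S$ lowers it by one. The decrease in one round is thus at most $3m+M/a$.

Consequently a candidate is still live after any number of rounds smaller than

$$N=\frac{Mr}{3m+M/a}\ge\frac12\min\Bigl\{\frac d{24m},\frac{as}4\Bigr\}\ge\frac1{48}\min\Bigl\{\frac dm,U\sqrt s\Bigr\}.$$

This construction forces a loss of at least $\min\{T,N-1\}$.

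Let $R$ be the larger of the losses forced by the two constructions. The first gives $R\ge1$ and $R\ge\min\{T,s/2\}$. The second then gives $R\ge\min\{T,N/2\}$. Hence

$$\min\{T,U\sqrt s,s+d/m\}\le\min\{T,s\}+\min\{T,U\sqrt s,d/m\}\le98R.\qquad∎$$

**Proof (of Corollaries 8 and 9).** The lower bounds follow from Theorem 7, applied with $s=1$ and $U=T$ for Corollary 9. The upper bound of Corollary 9 is Theorem 4.

In Corollary 8, the terms $T$, $U\sqrt s$ and $d$ are attained by forecasters of the form $[w_t\cdot x_t]_1$. These are the null forecaster, the forecaster of Theorem 1, and truncated ridge regression (B3) with $\lambda=U^{-2}$. The term $sd/m$ follows from Theorem 4 if $m\ge2J$. If $m<2J$, it follows from (B3), since $d\le2Jd/m$. ∎

The two sides of Corollary 8 agree up to logarithmic factors whenever $d\ge m\min\{T,U\sqrt s\}$, and whenever one of $s$, $m$ and $d/m$ is polylogarithmic. In the remaining cases they may differ by a factor of order $\min\{s,m\}$. We do not know whether $s+d/m$ or $sd/m$ is then the correct term. We have not optimized the logarithmic factors, and we make no claim of computational efficiency.

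## Appendix A. Proof of Lemma 6

We first show that, after shrinking a quarter of the mass, the $L^1$ and $L^2$ norms of linear forecasts are comparable on a subspace of codimension $n$.

**Lemma 10.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $1\le n\le d$, $\kappa=d/n$, $\theta=c_0/\sqrt{\kappa\ln(e\kappa)}$ and $\varepsilon>0$. For every distribution $\mu$ on $\mathbb R^d$ with a finite second moment, there are a measurable function $\omega:\mathbb R^d\to(0,1]$ with $\mu(\omega<1)\le1/4$ and a subspace $E$ of codimension at most $n$ such that, for all $w\in E$ and $f(u)=u\cdot w$,*

$$\theta\,\|\omega f\|_{L^2(\mu)}\le\|\omega f\|_{L^1(\mu)}+\varepsilon\|w\|_2.$$

**Proof (of Lemma 10).** For a positive definite matrix $\Sigma$, set $\omega_\Sigma(u)^2=\min\{1,4d/(u^\top\Sigma^{-1}u)\}$. The map

$$\Sigma\mapsto\varepsilon^2I_d+\int\omega_\Sigma(u)^2\,uu^\top\mu(du)$$

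is continuous, bounded, and nondecreasing for the positive semidefinite order. Its iterates from $\varepsilon^2I_d$ thus increase to a fixed point $\Sigma$. Let $\omega=\omega_\Sigma$.

Multiplying the fixed-point equation by $\Sigma^{-1}$ and taking traces gives

$$d\ge\int\min\{u^\top\Sigma^{-1}u,4d\}\,\mu(du)\ge4d\,\mu(\omega<1).$$

Write $v=\omega(u)u$, and consider the set

$$\mathcal T=\bigl\{\Sigma^{1/2}w:\ w^\top\Sigma w\le1,\ \|v\cdot w\|_{L^1(\mu)}+\varepsilon\|w\|_2\le\theta\bigr\}.$$

We bound its Gaussian width. Let $G$ be a standard Gaussian vector, $\xi=\Sigma^{-1/2}G$ and $\lambda=4\sqrt{d\ln(1/\theta)}$. Note that $\varepsilon\|\xi\|_2\le\|G\|_2$. For $\Sigma^{1/2}w\in\mathcal T$ we have $\|v\cdot w\|_{L^2(\mu)}\le1$, and so

$$G\cdot\Sigma^{1/2}w=\int(\xi\cdot v)(v\cdot w)\,d\mu+\varepsilon^2\,\xi\cdot w\le\lambda\theta+\bigl\|(|\xi\cdot v|-\lambda)_+\bigr\|_{L^2(\mu)}+\theta\|G\|_2.$$

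For fixed $u$, the variable $\xi\cdot v$ is a centered Gaussian with variance at most $4d$. Hence

$$\mathbb E(|\xi\cdot v|-\lambda)_+^2\le\int_0^\infty4h\,e^{-(\lambda^2+h^2)/(8d)}\,dh=16d\theta^2.$$

The width of $\mathcal T$ is therefore at most $9\theta\sqrt{d\ln(e/\theta)}$.

Since $\theta\ge c_0/\kappa$, we have $\ln(e/\theta)\le\ln(e\kappa)\ln(e/c_0)$. By (B4), some subspace $F$ of codimension at most $n$ satisfies

$$\operatorname{diam}(\mathcal T\cap F)\le9C_0c_0\sqrt{\ln(e/c_0)},$$

which is less than $1$ for $c_0$ small enough. As $0\in\mathcal T$, the set $\mathcal T\cap F$ contains no unit vector.

Let $E=\Sigma^{-1/2}F$. Every $w\in E$ with $w^\top\Sigma w=1$ then satisfies $\|v\cdot w\|_{L^1(\mu)}+\varepsilon\|w\|_2>\theta$. The claim follows by homogeneity, because $w^\top\Sigma w\ge\|v\cdot w\|_{L^2(\mu)}^2$. ∎

**Proof (of Lemma 6).** We define nested sets $\Theta_0\supset\dots\supset\Theta_J$ with masses $P_j=p(\Theta_j)$, starting from $\Theta_0=\mathbb R^d$.

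For $j<J$ with $P_j>0$, apply Lemma 10 to $\mu_j=p(\cdot\mid\Theta_j)$. This gives $\omega_j$ and $E_j$, and we set $\Theta_{j+1}=\Theta_j\cap\{\omega_j<1\}$. If $P_j=0$, set $\Theta_{j+1}=\emptyset$ and $E_j=\mathbb R^d$. In both cases $P_{j+1}\le P_j/4$.

Let $\Omega_j=\Theta_j\setminus\Theta_{j+1}$ for $j<J$, and $\Omega_J=\Theta_J$. Define

$$E=\bigcap_{j<J}\Bigl\{w\in E_j:\ \int_{\Omega_j}u\cdot w\,dp=0\Bigr\}.$$

Its codimension is at most $J(n+1)$.

Fix $w\in E$. By homogeneity we may assume $b=1$. Write

$$f=u\cdot w,\qquad S=\{|f|>1\},\qquad V_j=\int_{\Omega_j}[f]_1^2\,dp,\qquad V=\sum_{j\le J}V_j.$$

Let $j^*$ be the first index $j<J$ such that $\int_{\Theta_j}[f]_1^2\,dp\ge\theta^2P_j/4$, and let $j^*=J$ if there is none. The Cauchy-Schwarz inequality in the first case, and $P_J\le4^{-J}$ in the second, give

$$\int_{\Theta_{j^*}}|[f]_1|\,dp\le\frac2\theta V+4^{-J}.\tag{7}$$

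Now let $j<j^*$. Then $\mu_j(S)<\theta^2/4$, so

$$\|\omega_jf\|_{L^1(\mu_j)}\le\|[f]_1\|_{L^1(\mu_j)}+\frac\theta2\|\omega_jf\|_{L^2(\mu_j)}.$$

Combining this with Lemma 10 yields

$$\|\omega_jf\|_{L^2(\mu_j)}\le\frac2\theta\Bigl(\|[f]_1\|_{L^1(\mu_j)}+\varepsilon\|w\|_2\Bigr).$$

On $\Omega_j$, the function $f$ integrates to zero and $\omega_j=1$. Also $\mu_j(\Omega_j\cap S)\le\min\{V_j/P_j,\theta^2/4\}$. Thus

$$\begin{aligned}\Bigl|\int_{\Omega_j}[f]_1\,dp\Bigr|&\le\int_{\Omega_j\cap S}|f|\,dp\le P_j\sqrt{\mu_j(\Omega_j\cap S)}\;\|\omega_jf\|_{L^2(\mu_j)}\\&\le\frac2\theta\sqrt{\frac{V_j}{P_j}}\int_{\Theta_j}|[f]_1|\,dp+P_j\,\varepsilon\|w\|_2.\end{aligned}$$

By the Cauchy-Schwarz inequality on each $\Omega_i$,

$$\int_{\Theta_j}|[f]_1|\,dp\le\sum_{i\ge j}\sqrt{P_iV_i}\le\sqrt{P_j}\sum_{i\ge j}2^{j-i}\sqrt{V_i}.$$

Finally, $\sum_{j\le i}2^{j-i}\sqrt{V_iV_j}\le2V$ and $\sum_jP_j\le2$. Summing over $j<j^*$ and adding (7), we obtain

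$$|\mathbb E_p[f]_1|\le\frac6\theta V+4^{-J}+2\varepsilon\|w\|_2.\qquad∎$$

## Appendix B. Tools

**(B1) Duality formula** (see, e.g., Gerchinovitz, 2013, Appendix B.1). For distributions $p,q$ and a measurable function $h$ bounded from below,

$$-\ln\mathbb E_pe^{-h}\le\mathbb E_qh+\mathcal K(q,p).$$

**(B2) Translates of the sparsity prior** (Dalalyan and Tsybakov, 2008; Gerchinovitz, 2013, Appendix B.2). If $\rho$ is $\pi_\tau$ translated by $u$, then

$$\int\mathcal L_T\,d\rho=\mathcal L_T(u)+\tau^2\sum_t\|x_t\|_2^2,\qquad\mathcal K(\rho,\pi_\tau)\le4\|u\|_0\ln\Bigl(1+\frac{\|u\|_1}{\|u\|_0\,\tau}\Bigr).$$

**(B3) Truncated ridge regression** (Zhdanov and Vovk, 2009, Corollary 1). Let $\lambda>0$, and let $w_t$ minimize $\mathcal L_{t-1}(w)+\lambda\|w\|_2^2$. If $|y_t|\le1$ and $\|x_t\|_\infty\le1$, then for all $u$,

$$\sum_t(y_t-[w_t\cdot x_t]_1)^2\le\mathcal L_T(u)+\lambda\|u\|_2^2+4d\ln(1+T/\lambda).$$

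**(B4) The $M^*$ bound** (Vershynin, 2018, Theorem 9.4.2). There is an absolute constant $C_0$ with the following property. For every bounded $\mathcal T\subset\mathbb R^d$, the kernel $F$ of an $n\times d$ standard Gaussian matrix satisfies

$$\mathbb E\operatorname{diam}(\mathcal T\cap F)\le\frac{C_0}{\sqrt n}\,\mathbb E\sup_{z\in\mathcal T}G\cdot z,$$

where $G$ is a standard Gaussian vector.
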